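# Competitive Control Without Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online control of an unstable linear system whose measurements arrive with an adversarial, time-varying delay of at most $d$ steps and carry no timestamps. We show that every linear policy fails once $d$ is large, even if the delay is uncertain by a single step. In contrast, a nonlinear policy that writes a clock into the plant is constant competitive whenever some policy with timestamps is. Under state feedback, this covers every stabilizable system and every $d$. We also determine the price of the missing timestamps. For any fixed bound on how fast the delay varies, the optimal competitive ratio with $k$ inexact predictions is $\|A^{d+(d-k)_+}\|^2$, up to a factor polynomial in $d$. Thus losing the timestamps doubles the exponent, and each of the first $d$ predictions buys one step back.

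## I. INTRODUCTION

Predictive control compensates for delay by rolling an old measurement forward through a model. To do so, it must know how old the measurement is. This paper asks what is possible without that knowledge, for the system $x_{t+1}=Ax_t+Bu_t+w_t$ with quadratic costs and adversarial disturbances $w_t$.

For a known, constant delay $d$, Yu, Shi, Chung, Yue and Wierman [1] showed that a myopic predictive policy is competitive against the offline optimum. For unstable $A$, their ratio is of order $\|A^d\|^2$, and they give systems for which this order cannot be improved. Their model allows errors in the predicted disturbances, but none in the timing of the feedback.

Timing errors are a classical subject of robust control, where the largest tolerable uncertainty is called the delay margin. For unstable plants and rapidly varying delays, the standard guarantees require this uncertainty to be small. This leaves two questions. Does an unknown, time-varying feedback delay impose a limit on *all* policies? If not, what does it cost?

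### A. Contributions

We answer both questions in Theorem 1. Timestamps never affect whether a constant competitive ratio is achievable. In particular, the achievable margin for arbitrarily varying measurement delay is infinite under state feedback, and for generic plants under output feedback (Corollary 1.1). Nonlinearity is essential: no linear policy achieves this, even with time-varying gains and unlimited memory (Theorem 7).

Timestamps do affect the ratio. For a fixed bound on the rate of variation of the delay, and with $\rho>1$ the spectral radius of $A$, the picture is as follows.

| Setting | Optimal ratio, up to $\mathrm{poly}(d)$ |
|---|---|
| Known constant delay, as in [1] | $\rho^{2d}$ |
| No timestamps, no predictions | $\rho^{4d}$ |
| No timestamps, $k\le d$ inexact predictions | $\rho^{4d-2k}$ |
| No timestamps, linear policies | $\infty$ for large $d$ |

The third row gives predictions a new role. With a known delay, predictions of fixed relative accuracy leave the exponent unchanged. Here any relative error below one lowers it, because the prediction tells the controller how strong its clock signal must be.

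### B. Related work

Optimal competitive ratios without delay were obtained in [2], [3]. Competitive bounds with delay [1], [4] assume that the delay is known.

For a constant unknown delay, time-invariant linear controllers have a limited margin [5], [6], whereas periodic linear controllers can tolerate arbitrarily large delays [7]. A recent data-driven design also treats families of constant delays [8]. For time-varying delays, [9] and [10] give sufficient conditions of small-gain type. The closest work on limits for general causal controllers is [11]. It studies a constant clock offset in sampled-data systems, and finds a limit for scalar plants but none for plants with two distinct poles. We know of no earlier result that tolerates adversarially varying measurement delay of arbitrary size on general unstable plants, or that determines its cost.

Several ingredients have precedents. Adding a watermark to the input is a standard way to detect replayed or forged measurements [12], [13]. Our watermark is deterministic, public, and vanishes with the disturbances. Acting on a hypothesis consistent with the data is the approach of, for example, [14]. Observability under missing samples was related to Skolem's theorem in [15]. Nonlinear control is also known to outperform linear control under multiplicative observation noise [16].

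## II. MODEL

We consider the system and cost

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J=\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Q_fx_T,$$

where $x_t\in\mathbb R^n$, $x_0=0$ and $\|w_t\|\le r$. All signals vanish at negative times. We assume that $Q,Q_f,R\succ0$, that $(A,B)$ is stabilizable, and that $\rho=\rho(A)>1$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues of modulus at least one.

### A. Delayed Information Without Timestamps

At time $t$, before choosing $u_t$, the controller receives

$$y_t=Cx_{\tau_t},\qquad \tau_t=t-d_t,\qquad d_t\in\{0,\dots,d\},\qquad |d_{t+1}-d_t|\le\Delta .$$

It knows the integers $1\le\Delta\le d$, but it never sees the timestamp $\tau_t$. Samples can be repeated, skipped and, if $\Delta\ge2$, reordered. The case $\Delta=d$ allows every delay sequence bounded by $d$. We set $d_t=d_0$ for $t<0$.

As in [1], the controller may also receive $k\ge0$ predictions $\hat w_{j|t}$, for $t-d\le j\le t-d+k-1$. They satisfy

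$$\|w_j-\hat w_{j|t}\|\le\epsilon\|w_j\|$$

for a fixed $\epsilon\in(0,1)$. We write $h=(d-k)_+$. If $k\ge1$, then $\hat w_{t-1-h|t}$ is available at time $t$.

Skipped samples can hide an unstable mode even when timestamps are supplied. Call a set of integers *dense* in an interval if it meets every block of $\Delta+1$ consecutive integers in that interval. The relevant form of detectability is the following.

**Condition (D).** If $S$ is dense in $\{0,1,2,\dots\}$ and $CA^sz=0$ for all $s\in S$, then $\Pi z=0$.

### B. Competitive Ratio

A policy is any deterministic causal rule, and it may depend on $T$. Let $\mathsf{Alg}$ be its cost and $\mathsf{Opt}$ the least cost achievable with advance knowledge of the disturbances. The policy is *$c$-competitive* if $\mathsf{Alg}\le c\,\mathsf{Opt}+\kappa$ for all disturbances, delays and predictions, with $c$ and $\kappa$ independent of $T$. Let $\mathsf{CR}$ be the infimum of such $c$ over all policies.

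The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on the system and cost matrices, $r$, $\epsilon$ and $\Delta$. They do not depend on $d$, $k$, $T$, or the parameter $\Gamma$ introduced below.

We use two elementary facts. First,

$$\mathsf{Opt}\asymp\sum_{t<T}\|w_t\|^2. \tag{1}$$

The upper bound comes from any stabilizing feedback, and the lower bound from $w_t=x_{t+1}-Ax_t-Bu_t$. Second, the Jordan form and $\rho>1$ give

$$\sum_{i\le j}\|A^i\|\asymp\|A^j\|\asymp\|A^{j+1}\|\asymp\|A^j(A-I)\|. \tag{2}$$

## III. A SELF-TIMING PREDICTIVE POLICY

Stabilizing the restriction of the system to the range of $\Pi$ gives a gain $K=K\Pi$ such that $F=A-BK$ is stable. Fix $\lambda_0\in(0,\frac12]$ with $1-\lambda_0>\rho(F)$, and put $\lambda=1-\lambda_0/d$. Then $\lambda^{-d}\le2$.

The policy has parameters $\eta>0$ and $\Gamma\ge1$, and an input direction $b$. At time $t$ it does the following.

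1. It forms a state estimate $\hat x_t$.
2. It updates an amplitude, omitting the last entry if $k=0$:
$$M_t=\max\big\{\lambda M_{t-1},\ \eta\|y_t\|,\ \eta\|K\hat x_t\|,\ \eta\Gamma\|\hat w_{t-1-h|t}\|\big\}. \tag{3}$$
3. It lists at most $N$ forbidden real numbers and chooses a *watermark* $\xi_t\in[0,M_t]$ at distance at least $M_t/(2N)$ from all of them.
4. It applies $u_t=-K\hat x_t+\xi_tb$.

Step 3 is possible because open intervals of total length $M_t$ cannot cover $[0,M_t]$. The forbidden numbers are the watermarks that would make two different timings look alike. We give two designs for Steps 1 and 3. Ties are broken by fixed rules.

**Design S (state feedback, $C=I$).** Choose a complex left eigenvector $\ell A=a\ell$ with $\ell B\ne0$, and normalize so that $\ell Bb=1$ for a real vector $b$. Any unstable eigenvalue provides such an $\ell$. Define

$$Z_s=\Big\{a^{s-i}\ell y_{s-1}+\sum_{j=i}^{s-1}a^{s-1-j}\ell Bu_j\ :\ s-1-d\le i\le s-1\Big\}.$$

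This set contains one prediction of $\ell x_s$ for each possible timestamp of $y_{s-1}$.

The watermark $\xi_t$ translates $Z_{t+1}$. Forbid every value that gives a point of $Z_{t+1}$ the same real part as a point of $Z_{t+1-d}\cup\dots\cup Z_t$. We may take $N=d(d+1)^2$, so

$$\operatorname{dist}(Z_{t+1},Z_s)\gtrsim M_t/d^3\qquad(t+1-d\le s\le t). \tag{4}$$

To estimate the state, choose $\hat s\in[t-d,t]$ minimizing $\operatorname{dist}(\ell y_t,Z_{\hat s})$, and set

$$\hat x_t=A^{t-\hat s}y_t+\sum_{j=\hat s}^{t-1}A^{t-1-j}Bu_j .$$

This design takes $\mathrm{poly}(d)$ arithmetic operations per step.

**Design G (general outputs).** Assume (D). An *explanation* at time $t$ is a sequence of disturbances $w'$, of any size, together with admissible delays. It must reproduce $y_0,\dots,y_t$ under the applied controls, and be compatible with the predictions used in (3) through time $t$. Choose an explanation minimizing

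$$W_t(w')=\max_{j<t}\lambda^{t-j}\|w'_j\|,$$

and let $\hat x_t$ be its state at time $t$. The minimum is attained, since there are finitely many delay sequences and the constraints on $w'$ are closed.

Stabilizability and (D) imply that some unstable mode is both reachable and observable. Hence there is a least $\nu\ge1$ with $CA^{\nu-1}B\ne0$. Choose a real row vector $\ell$ and a real $b$ with $\ell CA^{\nu-1}Bb=1$, and put

$$p_s=\ell C\sum_{j<s}A^{s-1-j}Bu_j .$$

The watermark $\xi_t$ enters $p_{t+\nu}$ with coefficient one. It affects no earlier $p_s$, and later controls do not affect $p_{t+\nu}$.

Let $L$ be the observation window supplied by Lemma 8 in the appendix. Put $D_0=(4n+1)(L+1)$ and $D=2(D_0+\Delta)$. A *pattern* is a list of $2n+1$ integer pairs $(s_i,s_i')$ such that:

- $1\le|s_i-s_i'|\le d$;
- $s_i-\sigma\le D$ and $s_i'-\sigma'\le D$, where $\sigma=\min_i s_i$ and $\sigma'=\min_i s_i'$;
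- the undirected edges $\{s_i,s_i'\}$ are distinct and form a forest.

The $2n+1$ vectors $(\ell CA^{s_i-\sigma},\ \ell CA^{s_i'-\sigma'})\in\mathbb R^{2n}$ are linearly dependent. Fix a nonzero dependence $\mu$, as a function of the offsets $s_i-\sigma$ and $s_i'-\sigma'$ only. The *test* of the pattern is

$$\phi=\sum_i\mu_i\,(p_{s_i}-p_{s_i'}).$$

As a linear form in the variables $p_s$, the test is nonzero, because the forest of edges with $\mu_i\ne0$ has a leaf. Its *top index* is the largest $s$ with a nonzero coefficient.

At time $t$, forbid each value of $\xi_t$ that makes a test with top index $t+\nu$ vanish. There are $O(1)$ choices of offsets and $O(d)$ placements with a given top index, so $N=O(d)$. The nonzero coefficients are signed sums of entries of finitely many vectors $\mu$, so they are bounded away from zero. Therefore

$$|\phi|\gtrsim M_t/d\qquad\text{for every test with top index }t+\nu. \tag{5}$$

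For $t<0$, both (4) and (5) hold because $M_t=0$.

## IV. PERFORMANCE BOUNDS

We first state the general result. We then consider delays that vary arbitrarily fast, and finally linear policies.

**Theorem 1 (Main result).** *If (D) fails, no policy is competitive, even with timestamps. If (D) holds, then without timestamps*

$$d^{-1}\|A^{d+h}\|^2\ \lesssim\ \mathsf{CR}\ \lesssim\ d^{3}\|A^{d+h}\|^2,\qquad h=(d-k)_+ .$$

*Design G achieves the upper bound with $\kappa=0$. The lower bound holds even if $C=I$ and $d_t\in\{d-1,d\}$ for all $t$.*

The exponent counts two waiting periods. The controller needs $h$ steps to learn that a disturbance has occurred and raise its watermark. The watermark then needs $d$ steps to appear in the measurements. A permanent watermark would remove the first wait, but it would incur cost while the offline optimum incurs none.

**Corollary 1.1 (Unlimited delay margin).** *Suppose that $C$ has full column rank, or that $(A,C)$ is detectable and no ratio of distinct nonzero eigenvalues of $A$ is a root of unity. Then for every $d$, some policy is constant competitive against all delay sequences bounded by $d$, without predictions or timestamps.*

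### A. Proof Sketch for Theorem 1

A *run* is the closed-loop trajectory produced by some choice of disturbances, delays and predictions. In the upper bound we allow disturbances of any size. Since the policy is deterministic, each explanation is itself a run. Write $W_t=W_t(w)$.

We prove by induction that, in every run,

$$\|\Pi(x_t-\hat x_t)\|\le\Gamma W_t\qquad\text{and}\qquad M_t\le\Gamma W_t. \tag{P$_t$}$$

Three lemmas, proved in the appendix, give the induction step. The first shows that the watermark cannot sustain itself.

**Lemma 2.** *Let $\eta$ be a sufficiently small constant, and suppose $(\mathrm P_j)$ holds for all $j<t$. Then $\|x_j\|\lesssim\Gamma W_j$ for $j\le t$, and the first inequality of $(\mathrm P_t)$ implies the second. If $(\mathrm P_t)$ holds for all $t$, then $\mathsf{Alg}\lesssim d\,\Gamma^2\,\mathsf{Opt}$.*

The second says that a faint watermark implies a small state about $h$ steps earlier.

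**Lemma 3.** *Suppose $(\mathrm P_j)$ holds for all $j<t$. In every run, for $s\le t$ and $i\ge0$,*

$$\|A^i\Pi x_s\|\lesssim\|A^{i+h}\|\,(M_{s-1}+W_s).$$

The third says that a strong watermark forces the explanation to agree with the truth.

**Lemma 4.** *In Design G, let $x'$ be the trajectory of the explanation chosen at time $t$. There is a time $s$ with $t-d-O(1)\le s\le t$ such that*

$$\|\Pi(x_s-x_s')\|\lesssim W_t\qquad\text{or}\qquad M_{s-1}\lesssim d\,W_t .$$

To combine them, note that $W_t(w')\le W_t$ and that

$$\Pi(x_t-\hat x_t)=A^{t-s}\Pi(x_s-x_s')+\sum_{j=s}^{t-1}A^{t-1-j}\Pi(w_j-w_j').$$

By (2), the sum is $O(\|A^d\|W_t)$. In the first case of Lemma 4, so is the first term. In the second case, we apply Lemma 3 to both runs. Either way,

$$\|\Pi(x_t-\hat x_t)\|\le c_0\,d\,\|A^{d+h}\|\,W_t,$$

with $c_0\ge1$ independent of $\Gamma$. Taking $\Gamma=c_0d\|A^{d+h}\|$ closes the induction, and Lemma 2 gives the upper bound. It also gives the exponential input-to-state bound $\|x_t\|\lesssim\Gamma\max_{j<t}\lambda^{t-j}\|w_j\|$.

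For the lower bound, the adversary waits until the controller is nearly idle. It then produces one of two trajectories that differ by a one-step shift, and hides the shift by changing the delay. The two remain indistinguishable for $d+h$ steps.

### B. Arbitrarily Fast Variation

Theorem 1 applies with $\Delta=d$, but its constants then depend on $d$. Under state feedback, Design S gives a bound that is uniform in $\Delta$. Define

$$\alpha=\min\big\{\max(1,|a|)\ :\ \ell A=a\ell,\ \ell B\ne0\big\}\in[1,\rho].$$

**Theorem 5.** *Let $C=I$. With constants independent of $\Delta$,*

$$d^{-1}\|A^{d+h}\|^2\ \lesssim\ \mathsf{CR}\ \lesssim\ d^{9}\alpha^{2h}\|A^{d+h}\|^2 .$$

*Design S achieves the upper bound with $\kappa=0$.*

The exponents match if $k\ge d$, or if the system has a controllable eigenvalue of modulus at most one. Such a mode can carry the clock without amplifying disturbances exponentially. Without one, fast variation can increase the exponent.

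**Proposition 6.** *Let $n=1$, $A=a>1$, $B=C=1$, $k=0$ and $\Delta=d$. With constants independent of $d$,*

$$d^{-1}a^{5d}\ \lesssim\ \mathsf{CR}\ \lesssim\ d^9a^{6d}.$$

### C. Linear Policies

Call a policy *linear* if $u_t=u_t^0+\sum_{j\le t}K_{t,j}y_j$. The coefficients may depend arbitrarily on time, the horizon and the predictions. This class includes the policy of [1] and all periodic linear controllers.

**Theorem 7.** *Suppose $A$ has an eigenvalue $a$ with $|a|>1$ and*

$$|a|^{2d-2}\,(|a|^2-1)>\frac{|a+1|^2}{|a-1|^2}. \tag{6}$$

*Then no linear policy is competitive, even if $C=I$, $d_t\in\{d-1,d\}$, and only $w_0$ is nonzero.*

## V. EXAMPLES

For $x_{t+1}=2x_t+u_t+w_t$, condition (6) holds for every $d\ge2$. A delay that switches between one and two steps therefore defeats every linear policy. Design S is competitive for every $d$.

Next, take a linearized inverted pendulum with state feedback and controllable eigenvalues $1.1$ and $1/1.1$. By (6), linear policies fail for $d\ge42$. Here $\alpha=1$, so Theorem 5 is tight in the exponent for arbitrary delay sequences. Up to polynomial factors, the optimal ratio is $1.1^{4d}$ without predictions, and $1.1^{2d}$ with $d$ predictions of 99% relative error.

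Finally, let $A=\operatorname{diag}(2,-2)$, $B=I$ and $C=[1\ \ 1]$. The vector $(1,-1)^\top$ is invisible at even times, so (D) fails already for $\Delta=1$. Timestamps would not help this system.

## VI. CONCLUDING REMARKS

A controller can replace missing timestamps by writing a clock into the plant. This preserves competitiveness whenever it is achievable with timestamps. For a bounded rate of variation, the price is that of $(d-k)_+$ additional steps of delay.

Some questions remain open. Our bounds differ by polynomial factors. When all controllable modes are unstable and the delay varies arbitrarily fast, we have not determined the exponent; for scalar systems without predictions it lies between $5d$ and $6d$. Design G searches over delay sequences, and we have no efficient version for general outputs. Both designs need to know the bound $d$.

## APPENDIX

For $j<t$, the definitions give $W_j\le\lambda^{j-t}W_t$, $\|w_j\|\le\lambda^{j-t}W_t$ and $M_j\le\lambda^{j-t}M_t$. The factor $\lambda^{j-t}$ is $O(1)$ when $t-j=O(d)$. We use these facts without comment.

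### A. Observation Window Lemma

**Lemma 8.** *Under (D), there is an $L$, depending only on $A$, $C$ and $\Delta$, with the following property. If $z_{j+1}=Az_j+f_j$ and $S\subseteq[\sigma,\sigma+L]$ is dense in that interval, then*

$$\|\Pi z_\sigma\|\lesssim\max_{s\in S}\|Cz_s\|+\max_{\sigma\le j<\sigma+L}\|f_j\|.$$

*Proof.* Call $S\subseteq[0,L]$ bad if it is dense in $[0,L]$ and $\bigcap_{s\in S}\ker CA^s\not\subseteq\ker\Pi$. The restriction of a bad set to a shorter initial interval is bad.

If bad sets existed for every $L$, König's lemma would give a dense set $S\subseteq\{0,1,\dots\}$ all of whose restrictions are bad. The corresponding kernels decrease, so they eventually stabilize. Then $S$ violates (D).

Fix $L$ with no bad set. For each of the finitely many dense $S\subseteq[0,L]$, the map $\Pi$ factors through $z\mapsto(CA^sz)_{s\in S}$. The claim follows from $z_s=A^{s-\sigma}z_\sigma+O(\max_j\|f_j\|)$. ∎

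*Proof of Corollary 1.1.* By Theorem 1, it suffices to check (D) for every $\Delta$. Suppose $CA^sz=0$ for infinitely many $s$. If $C$ has full column rank, then $A^sz=0$, so $\Pi z=0$.

In the other case we use the Skolem–Mahler–Lech theorem [17]: the zeros of a complex linear recurrence sequence form the union of a finite set and finitely many infinite arithmetic progressions. For $s\ge n$, each coordinate of $CA^sz$ has the form $\sum_aP_a(s)a^s$, with polynomials $P_a$ indexed by the nonzero eigenvalues. By the theorem, it vanishes on a progression, of step $q$ say. The numbers $a^q$ are distinct, so all $P_a$ vanish. Hence $A^nz$ is unobservable, and detectability gives $\Pi z=0$. ∎

### B. Proofs of Lemmas 2–4

*Proof of Lemma 2.* Since $K=K\Pi$,

$$x_{i+1}=Fx_i+BK\Pi(x_i-\hat x_i)+\xi_iBb+w_i .$$

For $j\le t$, the hypothesis therefore gives

$$\|x_j\|\lesssim\Gamma W_j\sum_{i<j}\|F^{j-1-i}\|\lambda^{i-j}\lesssim\Gamma W_j,$$

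because $\lambda\ge1-\lambda_0>\rho(F)$.

If the first inequality of $(\mathrm P_t)$ holds, then $\|y_t\|$, $\|K\hat x_t\|$ and $\Gamma\|\hat w_{t-1-h|t}\|$ are all at most $c_1\Gamma W_t$. The constant $c_1$ does not depend on $\eta$. Take $\eta\le1/c_1$. Since $\lambda W_{t-1}\le W_t$, (3) gives $M_t\le\Gamma W_t$.

If $(\mathrm P_t)$ always holds, then $\|x_t\|+\|u_t\|\lesssim\Gamma W_t$. By (1),

$$\mathsf{Alg}\lesssim\Gamma^2\sum_{t\le T}W_t^2\le\frac{\Gamma^2}{1-\lambda^2}\sum_{t<T}\|w_t\|^2\lesssim d\,\Gamma^2\,\mathsf{Opt}.\qquad∎$$

*Proof of Lemma 3.* Put $E=M_{s-1}+W_s$. By (3), the vectors $y_j$, $u_j$ and $w_j$ are all $O(E)$ for $s-O(d)\le j<s$. It suffices to find $\sigma\in[s-h-O(1),s]$ with $\|\Pi x_\sigma\|\lesssim E$. Expanding the dynamics from $\sigma$ to $s$ and using (2) then proves the lemma.

Suppose $k\ge1$. Since $\|\hat w_{j|i}\|\ge(1-\epsilon)\|w_j\|$, (3) gives

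$$\Gamma W_{s-1-h}\lesssim M_{s-1}. \tag{7}$$

By Lemma 2, we can take $\sigma=s-1-h$.

Suppose $k=0$, so that $h=d$. If $C=I$, take $\sigma=\tau_{s-1}$, for which $x_\sigma=y_{s-1}$. For general $C$, take $\sigma=\tau_{s-1}-L$. As $j$ goes from $s-1-d-L$ to $s-1$, the timestamp $\tau_j$ starts at or below $\sigma$ and ends at $\sigma+L$. Its steps have size at most $\Delta+1$, so its values are dense in $[\sigma,\sigma+L]$. Lemma 8 gives $\|\Pi x_\sigma\|\lesssim E$. ∎

When $C=I$, the constants in these two proofs do not depend on $\Delta$.

*Proof of Lemma 4.* Let $\tau_j'$ be the timestamps of the explanation. For all $j\le t$,

$$Cx_{\tau_j}=Cx'_{\tau_j'}. \tag{8}$$

The points $P_j=(\tau_j,\tau_j')$ form a path whose steps have sup-norm at most $\Delta+1$. Follow it backward from $j=t$ until its sup-distance from $P_t$ first reaches at least $D_0$. Let $\mathcal P$ be the set of points visited. Each coordinate varies by at most $D$ on $\mathcal P$, and all coordinates lie in $[t-d-D,t]$. Over this interval, the disturbances of both runs are $O(W_t)$.

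Form a graph with an edge $\{s,s'\}$ for each $(s,s')\in\mathcal P$ with $s\ne s'$.

*Case 1: the graph contains a forest with $2n+1$ edges.* These edges give a pattern $(s_i,s_i')$ contained in $\mathcal P$. Separate each trajectory into its response to the controls and its response to the disturbances. For some vectors $z,z'$ independent of $i$, we obtain

$$\ell Cx_{s_i}=p_{s_i}+\ell CA^{s_i-\sigma}z+O(W_t),$$
$$\ell Cx'_{s_i'}=p_{s_i'}+\ell CA^{s_i'-\sigma'}z'+O(W_t).$$

The left sides are equal by (8). Subtract, multiply by $\mu_i$, and sum. The terms in $z$ and $z'$ cancel, leaving $|\phi|\lesssim W_t$.

Write the top index of $\phi$ as $s-1+\nu$. Then $t-d-O(1)\le s\le t$, and (5) gives $M_{s-1}\lesssim dW_t$.

*Case 2: there is no such forest.* Then at most $4n$ integers are endpoints of edges. One coordinate of the path travels a distance of at least $D_0$, and its values are dense in the interval it traverses. That interval contains $4n+1$ disjoint blocks of $L+1$ integers. One of them, $[s,s+L]$, contains no endpoint of an edge.

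Every point of $\mathcal P$ whose chosen coordinate lies in this block is therefore diagonal. By (8), $C(x_j-x_j')=0$ on a dense subset of $[s,s+L]$. The difference $x-x'$ is driven only by $w-w'$, so Lemma 8 gives $\|\Pi(x_s-x_s')\|\lesssim W_t$. ∎

### C. Lower Bounds in Theorem 1

**Necessity of (D).** Let $S$ and $z$ violate (D). At each time $t$, deliver the latest sample whose timestamp lies in $\{0\}\cup(1+S)$. All delays then lie in $[0,\Delta]$, so they are admissible.

Fix $f$ with $0<\|f\|<r$, and scale $z$ to be small. Consider the two runs with $w_0=f\pm z$, predicted as $f$, and no later disturbances. They have the same measurements and timestamps. Their states differ by $2A^{t-1}z$, which is not square summable. Thus the larger of their costs is unbounded in $T$, while $\mathsf{Opt}$ is bounded.

**Repeating an attack.** The next lemma removes the additive constant $\kappa$.

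**Lemma 9.** *Let $\gamma,\delta>0$. Suppose that, against every policy, the adversary can play any number of consecutive blocks of $T_0$ steps, each with the following property. For some $\omega\ge\delta$, all disturbances in the block have norm at most $\omega$, and some state or control in it has norm at least $\gamma\omega$. Then $\mathsf{CR}\gtrsim\gamma^2/T_0$.*

*Proof.* Over the blocks, $\mathsf{Alg}\gtrsim\gamma^2\sum_i\omega_i^2$, while $\mathsf{Opt}\lesssim T_0\sum_i\omega_i^2$ by (1). The sum tends to infinity with the number of blocks. ∎

**The quantitative bound.** We may assume $C=I$, since this only gives the controller more information. Choose $z$ so that $f=(I-A)z\ne0$ and $\|z\|,\|f\|\le r/2$. Below, $\zeta$ is a vector of norm $\epsilon\|f\|/4$.

*Case $h\le1$.* Use the constant delay $d$ and disturbances $w_t=f\pm\zeta$ with independent fair signs. Every prediction equals $f$. The controls before time $t$ do not depend on the sign in $w_{t-d-1}$. Hence $\mathbb E\|x_t\|^2\ge\|A^d\zeta\|^2$ for $t>d$. Since $\mathsf{Opt}\lesssim T$, the best direction of $\zeta$ gives

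$$\mathsf{CR}\gtrsim\|A^d\|^2\gtrsim\|A^{d+h}\|^2.$$

The first inequality holds for every $k$, even with timestamps.

*Case $h\ge2$.* We apply Lemma 9 with $T_0=2d+2$. Choose the direction of $\zeta$ so that, by (2),

$$\gamma:=\frac{\|A^{d+h-2}(A-I)\zeta\|}{2r}\gtrsim\|A^{d+h}\|.$$

Choose $\theta>0$ with $(\|A\|+\|B\|)\theta\le\|f\|/4$, and put $\delta=\min(r,\theta/\gamma)$.

Number time from the start of the block. Consider the baseline continuation with zero disturbances and delay $d$. If one of $x_0,u_0,\dots,u_h$ has norm at least $\theta$, play the baseline and take $\omega=\theta/\gamma$.

Otherwise, use the baseline controls to define

$$\bar w_0=z-Ax_0-Bu_0,\qquad \bar w_j=f-Bu_j\ \ (1\le j\le h),\qquad \bar w_j=0\ \ (j>h).$$

Consider two runs, both of which announce $\bar w_j$ as the prediction of $w_j$.

- Run I adds $\zeta$ to $\bar w_1$ and keeps the delay at $d$.
- Run II adds $\zeta$ to $\bar w_2$. Its delay is $d-1$ at times $d+1,\dots,d+h$, and $d$ otherwise.

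All disturbances have norm at most $r$. The two modified ones have norm at least $\|f\|/2$, so the predictions are valid.

Through time $h$, no measurement or prediction depends on a disturbance in this block. Both runs therefore use the baseline controls $u_0,\dots,u_h$. Their states satisfy

$$x_1=z,\qquad x_j=z+A^{j-2}\zeta\quad(2\le j\le h+1),$$
$$x_1'=x_2'=z,\qquad x_j'=z+A^{j-3}\zeta\quad(3\le j\le h+1).$$

Thus $x'_{j+1}=x_j$ for $1\le j\le h$. The measurements, and hence the controls, agree through time $d+h$. It follows that

$$x_{d+h+1}-x'_{d+h+1}=A^{d+h-2}(A-I)\zeta .$$

One of the runs has a state of norm at least $\gamma r$. Play that run and take $\omega=r$. Lemma 9 gives $\mathsf{CR}\gtrsim\|A^{d+h}\|^2/d$. ∎

### D. Proof of Theorem 5

The lower bound is the one just proved, whose constants do not involve $\Delta$. For the upper bound, use Design S with an eigenvalue attaining $\alpha$, and set $\Gamma=c_0d^4\alpha^h\|A^{d+h}\|$ for a large constant $c_0$. By Lemma 2, it suffices to prove the first inequality of $(\mathrm P_t)$, given $(\mathrm P_j)$ for $j<t$.

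Let $s=\tau_t$. Then

$$x_t-\hat x_t=A^{t-\hat s}(x_{\hat s}-x_s)+\sum_{j=\hat s}^{t-1}A^{t-1-j}w_j. \tag{9}$$

The sum is $O(\|A^d\|W_t)$, which settles the case $\hat s=s$.

Suppose $\hat s\ne s$, and put $t_0=\max(s,\hat s)-1$. The point of $Z_s$ indexed by $i=\tau_{s-1}$ shows that

$$\operatorname{dist}(\ell y_t,Z_s)\le\sum_{j=s-1-d}^{s-1}\alpha^{s-1-j}|\ell w_j|\lesssim d\alpha^hW_t+d\alpha^dM_{t_0}/\Gamma .$$

Here the terms with $j\ge s-1-h$ give the first summand. Earlier terms occur only if $k\ge1$, and (7) bounds them by the second.

By (4) and the choice of $\hat s$,

$$M_{t_0}/d^3\lesssim\operatorname{dist}(Z_s,Z_{\hat s})\le2\operatorname{dist}(\ell y_t,Z_s).$$

Since $\Gamma\ge c_0d^4\alpha^d$, a large $c_0$ lets us absorb the term containing $M_{t_0}$ into the left side. This yields $M_{t_0}\lesssim d^4\alpha^hW_t$.

Apply Lemma 3 at times $s$ and $\hat s$, with $i=t-\hat s$. Then (9) gives

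$$\|\Pi(x_t-\hat x_t)\|\lesssim d^4\alpha^h\|A^{d+h}\|W_t .$$

The implied constant does not depend on $c_0$, so the induction closes for large $c_0$. ∎

### E. Proof of Proposition 6

The upper bound is Theorem 5 with $\alpha=a$ and $h=d$. For the lower bound, we may assume that $d$ is large. Put $q=a^d$ and $\gamma=c_2q^{5/2}$, where $c_2\le1$ is a small constant. By homogeneity, we may take $r=q^4$. All disturbances below are $O(q^3)$, and the implied constants do not depend on $c_2$.

We apply Lemma 9 with $T_0=6d$ and $\delta=1/\gamma$. Suppose that after some history no suitable block exists. Then, for every $\omega\ge1/\gamma$,

$$|w_j|\le\omega\ \text{ throughout the block}\quad\Longrightarrow\quad|x_j|,|u_j|\le\gamma\omega\ \text{ throughout the block}. \tag{10}$$

We derive a contradiction in three stages. Unspecified disturbances are zero and unspecified delays are $d$. By (10), the baseline has $|x_j|\le1$.

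*Stage 1.* Choose $w_0=a+O(1/q)$ so that $x_d=q$. In a second run, choose $w_0'=1+O(1/q)$ so that $x'_{d+1}=q$. Both runs deliver the value $q$ at times $d+1,\dots,2d$. Hence $x_j-x_j'=a^{j-1}(w_0-w_0')$ for $1\le j\le2d+1$.

In one of these runs, call it $H$, the increment $Y=x^H_{2d+1}-x^H_{2d}$ satisfies $|Y|\gtrsim q^2$. Let $H$ deliver $x^H_{2d+1}$ at times $2d+1,\dots,3d$. By (10), its states and controls are $O(q^{5/2})$. Put $\beta=|Y|q^{1/2}$, so that $q^{5/2}\lesssim\beta\lesssim q^3$.

*Stage 2.* Obtain a run $H'$ by adding the disturbance $Ya^{2-d}$ to $H$ at time $d+1$. Then $x^{H'}_{2d}=x^H_{2d+1}$. Let $H'$ deliver this value at times $2d+1,\dots,3d$. The two runs look alike through time $3d$, so

$$x_j^{H'}=x_j^H+Ya^{j-2d}\qquad(2d\le j\le3d+1). \tag{11}$$

In particular, $Z=x^{H'}_{3d+1}$ satisfies $|Z|\asymp q^{1/2}\beta$. Let $H'$ deliver $Z$ at times $3d+1,\dots,4d+1$. Its disturbances are $O(|Y|/q)$, so by (10) all its states are $O(q\beta)$.

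*Stage 3.* Put $s=2d+1+\lceil d/2\rceil$. For $i=0,1$, obtain a run $G_i$ by adding to $H$ a disturbance at time $2d+1$ that makes $x^{G_i}_{s+i}=Z$. This disturbance is $O(\beta)$. Let $G_i$ deliver $Z$ at times $3d+1,\dots,s+d$.

Then $G_i$ and $H'$ look alike through time $s+d$. By (11), $x^{H'}_{s+i}=O(\beta)$. Therefore

$$x^{G_i}_{s+i+d}=x^{H'}_{s+i+d}+q\,(Z-x^{H'}_{s+i})=qZ+O(q\beta).$$

A further disturbance of size $O(\beta)$ in $G_1$ at time $s+1$ makes $x^{G_1}_{s+1+d}=x^{G_0}_{s+d}$. It changes no measurement through time $s+d$. Let both runs deliver this common value at times $s+d+1,\dots,s+2d$, so that they use the same controls through time $s+2d$.

At time $s+2$ their states differ by $a(a-1)Z+O(\beta)$. At time $s+2d+1$ they therefore differ by $\asymp q^2|Z|\asymp q^{5/2}\beta$. Both runs have disturbances $O(\beta)$, which contradicts (10) when $c_2$ is small. ∎

### F. Proof of Theorem 7

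F a nonzero prediction $f$ of $w_0$, with $\|f\|<r$, and let all later disturbances be zero. Every $w_0$ near $f$ is admissible. For fixed delays, the difference of two such runs obeys the homogeneous linear closed loop. By taking real and imaginary parts, it suffices to study that loop with $w_0=\zeta$, where $A\zeta=a\zeta$ and $\|\zeta\|=1$.

Let $\sigma_t$ be independent fair signs, and set $d_t=d-(1+\sigma_t)/2$. Work in complex $L^2$ of these signs. Let $V_t$ be the linear span of the coordinates of $y_0,\dots,y_t$. Let $e_t$ be the distance from the constant function $1$ to $V_t$. Then $e_t=1$ for $t<d$, and $e_d^2=1/2$.

For $t\ge1$, every coordinate of $x_t-a^{t-1}\zeta$ lies in $V_{t-1}$. Hence

$$\mathbb E\|x_t\|^2\ge|a|^{2t-2}e_{t-1}^2. \tag{12}$$

For $t>d$, write $y_t=\bar y_t+\sigma_t\tilde y_t$, where

$$\bar y_t=\tfrac12(x_{t-d+1}+x_{t-d}),\qquad \tilde y_t=\tfrac12(x_{t-d+1}-x_{t-d}).$$

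Both vectors depend only on earlier signs. Every element of $V_t$ has the form $v+\ell y_t$, with $v\in V_{t-1}$ and $\ell$ a complex row vector. Put $\theta=a^{t-d-1}\ell\zeta/2$. Then

$$\ell\bar y_t\in\theta(a+1)+V_{t-d},\qquad \ell\tilde y_t\in\theta(a-1)+V_{t-d}.$$

Averaging over $\sigma_t$ removes the cross term, so

$$\mathbb E|1-v-\ell y_t|^2\ge|1-\theta(a+1)|^2e_{t-1}^2+|\theta|^2|a-1|^2e_{t-d}^2 .$$

Minimizing over $\theta$ gives

$$e_t^{-2}\le e_{t-1}^{-2}+\chi\,e_{t-d}^{-2},\qquad \chi=\frac{|a+1|^2}{|a-1|^2}.$$

By (6), there is $g\in(1,|a|^2)$ with $g^{d-1}(g-1)\ge\chi$. Induction gives $e_t^{-2}\le2g^t$. By (12),

$$\mathbb E\|x_T\|^2\ge\tfrac12\big(|a|^2/g\big)^{T-1}.$$

Thus for each $T$, some admissible run has exponentially large cost, while $\mathsf{Opt}$ remains bounded. ∎
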